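# Eager Semantic Bootstrapping: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semantic bootstrapping extracts a list of sub-concepts up to its last item whose relative frequency reaches a threshold $\epsilon$. Frequencies can be refreshed after every round (lazy update) or after every sentence (eager update), and eager update has been regarded as the faster choice. We study how slow it can be when each sentence has one candidate super-concept. Fix $\epsilon\le 1/2$, let $k=\lfloor 1/\epsilon\rfloor$, and let $N$ count the extracted pairs with multiplicity. Under a fixed sentence order, eager update always ends within $O(\log^{k-1}N)$ rounds. This is tight if $1/\epsilon$ is not an integer and sentences may repeat items. Without repeats, and for $k\ge8$, it can need $\Omega(\log^dN)$ rounds with $d=k-O(\sqrt{k\log k})$, on corpora where lazy update returns the same pairs in two rounds. If $k\ge4$ and the order may change between rounds, it can need $\Omega(N)$ rounds.

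**Index Terms**—Information extraction, semantic bootstrapping, eager update, convergence, sweep complexity

## 1 Introduction

Semantic bootstrapping is the extraction method behind Probase [2]. It scans sentences that match Hearst patterns [3] repeatedly, and uses the *isA* pairs found so far to decide how much of each enumeration to accept. Wu, Li, Wang, and Zhu [1] derived a logarithmic estimate for its number of rounds under uniformity assumptions.

Their analysis concerns a modified algorithm. The original system counts each new pair at once (*eager update*), whereas the analyzed version waits for the round to end (*lazy update*). Remark 2 of [1] presents the change as giving up a little speed to gain independence from the sentence order. The running time of the original algorithm is not analyzed, and we know of no bound for it beyond the trivial one of a round per pair.

One might expect any bound for lazy update to carry over, since fresher knowledge should only help. However, the threshold is on *relative* frequency, so knowledge can also be diluted.

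**Example 1 (Dilution).** Let $\epsilon=1/4$. Suppose that 3 of the 12 countries extracted so far are mentions of Japan, and that two sentences have the following unextracted parts, whose other items are new:

1) $\cdots$ *Laos, Mali, Peru, Togo, Japan*
2) $\cdots$ *Fiji, Japan*

Lazy update extracts both. Eager update extracts the first, finds that Japan has dropped to $4/17<1/4$, and skips the second. It can return to it only if Japan recovers.

This raises the question we study: *for how many rounds can items keep losing and regaining trust?* With $k=\lfloor1/\epsilon\rfloor$ fixed and one candidate super-concept per sentence, we obtain the following answers.

- Under a fixed order, there are $O(\log^{k-1}N)$ rounds on every corpus (Theorem 1).
- The exponent $k-1$ is exact if $1/\epsilon$ is not an integer and a sentence may repeat an item (Theorem 2).
- With distinct items, sentences of length at most $k+2$, and $k\ge8$, the exponent is still $k-O(\sqrt{k\log k})$. On the same corpora, lazy update gives the same output in two rounds (Theorem 3).
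- With a changing order and $k\ge4$, the number of rounds can be linear (Theorem 4).

Under a fixed order, the worst case is therefore a power of $\log N$ whose exponent is asymptotic to $1/\epsilon$ as $\epsilon\to0$. As a by-product, we construct one-way jumping automata of sweep complexity $\Theta(\log^m n)$ for every integer $m\geq 1$, which answers a question in [4].

## 2 Eager and Lazy Update

### 2.1 Problem Formulation

We assume that each sentence has one candidate super-concept. Sentences with different super-concepts then do not interact, so we fix a single one, $x$. A sentence is a list of *items*, its candidate sub-concepts. As in [1], these are distinct unless we say that *repeats* are allowed. As in the analysis of [1], we take the division into items as given.

At any time, a prefix of each sentence has been extracted. Let $n(y)$ be the number of extracted occurrences of $y$, and let $n=\sum_y n(y)$. We take the likelihood $p(y|x)$ to be $n(y)/n$, so $y$ is *trusted* if
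$$n(y)>0\quad\text{and}\quad n(y)\ge\epsilon n .$$

A *visit* to a sentence applies the rule *DetectSub* of [1]. If the sentence contains a trusted item, its prefix is extended through the last such item. Otherwise, its first item is extracted, provided that item is unambiguous. No occurrence is extracted twice.

A *round* visits every sentence once. Lazy update decides trust from the counts at the start of the round, and eager update from the counts just before the visit. Except in Section 5.5, all rounds use the same order. A run ends at the first round that extracts nothing.

Table 1 collects the notation. Constants in asymptotic bounds on rounds and corpus sizes may depend on $\epsilon$.

**TABLE 1: Notation**

| Notation | Description |
|---|---|
| $\epsilon$ | The threshold, $0<\epsilon\le1/2$ |
| $k,\ \lambda$ | $k=\lfloor1/\epsilon\rfloor$ and $\lambda=(k+1)\epsilon>1$ |
| $T$ | The number of rounds that extract something |
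| $n_t$ | The value of $n$ after round $t$ |
| $N$ | The final value of $n$, written $\lvert\Gamma\rvert$ in [1] |

### 2.2 Properties

Eager update has three immediate properties.

**Property 1.** *After round 1, the last item that a visit extracts is trusted just before the visit.* We call this item the *trigger*.

**Property 2.** *If $y$ is trusted just before a visit to $s$, then no occurrence of $y$ in $s$ is unextracted after it.*

**Property 3.** *An item can become trusted only through a visit that extracts it.*

The following count holds under either update.

**Lemma 1.** *While $n$ grows from $n'\ge1$ to $n''<\lambda n'$, at most $k$ different items are ever trusted.*

*Proof.* Each such item ends with count at least $\epsilon n'$. If there were $k+1$ of them, then $n''\ge\lambda n'$. □

**Remark 1.** Under lazy update, a trusted item has all its occurrences extracted within one round. Each later productive round thus needs a new trusted item, and Lemma 1 gives $T=O(\log N)$. This argument fails for eager update, where an item may be trusted during only part of each round.

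## 3 An Upper Bound

We first bound the size of a purely combinatorial structure, and then find that structure in every eager run.

### 3.1 Layerings

A *layering* of an open interval $I$ is a finite sequence of *layers*. Each layer cuts $I$ at a nonempty finite set of *breakpoints* and gives each resulting piece a color. Different layers have different breakpoints. The *colors of a breakpoint* are those of its two adjacent pieces, which may coincide. We require:

> $(*)$ At any breakpoint, every earlier layer has a color that is not a color of that breakpoint.

Every color in use is a color of some breakpoint. If we restrict to an open subinterval $J$ and keep some of the layers that have a breakpoint in $J$, we again obtain a layering.

**Lemma 2.** *A layering with at most $m\ge2$ colors and at most $V$ breakpoints per layer has fewer than $4(2\lfloor\log_2V\rfloor+4)^{m-2}$ layers.*

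*Proof.* Let $m=2$. By $(*)$, every layer after the first has a single color, and no two such layers have the same color. So there are at most three layers.

Now let $m\ge3$, and let $f$ be the bound for $m-1$ colors. Call an open interval $J$ *$t$-blocked* if at least $f$ layers later than layer $t$ have a breakpoint in $J$. By induction, those layers use all $m$ colors on $J$, so each color belongs to one of their breakpoints in $J$. By $(*)$, none of the layers $1,\dots,t$ can have a single piece covering $J$. Each of them therefore has a breakpoint in $J$.

Suppose that $J$ is $t$-blocked and $t\ge2f$. Choose one breakpoint in $J$ from each of the layers $t-2f+1,\dots,t$, and cut $J$ so that $f$ chosen points lie on each side. Both parts are $(t-2f)$-blocked.

Put $i=\lfloor\log_2V\rfloor+1$, and suppose that there are $P\ge(2i+2)f$ layers. The whole interval is $(P-f)$-blocked. After $i$ stages of cutting, we have $2^i>V$ disjoint intervals that are $t$-blocked for $t=P-f-2fi\ge1$. Layer 1 has a breakpoint in each, a contradiction. □

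### 3.2 From Rounds to Layers

**Lemma 3.** *In an eager run with $T\ge3$, rounds $2,\dots,T-1$ define the layers of a layering whose colors are items. Each layer has at most $N$ breakpoints, and each of its colors is trusted at some moment of its round.*

*Proof.* Start from the last visit that extracts something. Pass from a visit to the latest earlier visit that extracted its trigger, and repeat until round 1 is reached. In chronological order, this gives a *chain* $v_0,\dots,v_r$. Let $c_i$ be the trigger of $v_i$, for $i\geq 1$. Then $c_i$ is extracted at both $v_{i-1}$ and $v_i$.

By Property 3, $c_i$ is trusted from the end of $v_{i-1}$ to the start of $v_i$. Property 2 then gives:

> $(\dagger)$ If a visit to $s$ comes after $v_{i-1}$ and not after $v_i$, then no subsequent visit extracts $c_i$ from $s$.

In particular, the sentence of $v_i$ is not visited strictly between $v_{i-1}$ and $v_i$. Hence every round contains a chain visit.

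Place the visit to the $u$th sentence in round $t$ at the point $u-t/(T+1)$ of the real line. Suppose that the chain visits of round $t$ are $v_i,\dots,v_j$, where $2\le t\le T-1$. Use their points as breakpoints, and color the pieces $c_i,\dots,c_{j+1}$ from left to right. These colors are trusted during round $t$, and both colors of a breakpoint are extracted at its visit. There are at most $N$ breakpoints, since each extracts something.

To verify $(*)$, let $p$ be a breakpoint of round $t'>t$, at sentence $u$. The first point of round $t$ to the right of $p$ is its visit to $u$. So the color of layer $t$ at $p$ is $c_l$, where $v_l$ is the first chain visit not earlier than that visit. By $(\dagger)$, $c_l$ is not extracted at $p$, and so it is not a color of $p$. □

### 3.3 The Convergence Rate of Eager Update

**Theorem 1.** *Under a fixed order, and even with repeats, every eager run that extracts something satisfies*
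$$T\le 1+4\Bigl(1+\log_\lambda\frac N{n_1}\Bigr)(2\log_2N+4)^{k-2}=O(\log^{k-1}N).$$

*Proof.* We may assume $T\geq3$. Let $w_t=\lfloor\log_\lambda(n_t/n_1)\rfloor$. This sequence is nondecreasing and takes $W\le1+\log_\lambda(N/n_1)$ values. Put $F=4(2\lfloor\log_2N\rfloor+4)^{k-2}$.

For each value $w$, consider the rounds $2\le t\le T-1$ with $w_{t-1}=w_t=w$. By Lemmas 1 and 3, they form a layering with at most $k$ colors. By Lemma 2, there are at most $F-1$ of them. At most $W-1$ further rounds have $w_{t-1}<w_t$. Thus $T-2\le W(F-1)+W-1$. □

## 4 A Matching Bound with Repeats

### 4.1 Conventions

Our corpora use *active* items and *fillers*. Each filler occurs once in the entire corpus, and no item is ambiguous. A corpus consists of *working sentences* followed by one-item *seed* sentences. A working sentence begins with a filler, its *head*, and ends with an active item.

Under either update, round 1 then extracts exactly the first item of every sentence. Afterwards a filler is never a trigger, since a filler with positive count has already been extracted.

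For an integer $\theta\ge0$, put $\ell_\theta=\lfloor\theta/\epsilon\rfloor+1$. Then
$$\ell_{\theta+1}-\ell_\theta\in\{k,k+1\},\qquad k\theta<\ell_\theta\le(k+1)\theta\quad(\theta\ge1).$$
When $\ell_\theta\le n<\ell_{\theta+1}$, we have $\theta<\epsilon n\le\theta+1$. In that range, we define the *surplus* of $y$ as $e(y)=n(y)-\theta$. An item is trusted exactly when its surplus is positive. We say that the run is *at level $\theta$* when $n=\ell_\theta$.

Finally, put $L(i,0)=0$ for $i\geq0$, and $L(i,j)=\binom{i+j-1}{i}$ for $j\ge1$. For $i,j\ge1$,
$$L(i,j)=L(i,j-1)+L(i-1,j).\tag{1}$$
Also $j^i/i!\le L(i,j)\le2^{i+j-1}$ for $j\geq1$.

### 4.2 Switch Words

Consider a scanner that holds one item and reads a word of *switches* $a\to b$. If it holds $a$, it erases the switch and then holds $b$. If it holds neither item, it skips the switch. If it holds $b$, it *fails*.

**Lemma 4.** *Let $|C|=i+2$ and $j\ge0$, and let $a,b\in C$ be distinct. There is a word $W(C,j,a,b)$ of at most $2^{i+2j}$ switches on $C$ with the following property. If it is scanned $L(i,j)$ times, each time starting with $a$, then no scan fails, every scan ends with $b$, and the word is entirely erased.*

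*Proof.* For $j=0$, take the empty word. For $i=0$ and $j\ge1$, take $a\to b$. Otherwise, choose $c\in C\setminus\{a,b\}$ and concatenate
$$W(C,j-1,a,c)\quad W(C\setminus\{c\},j,a,b)\quad W(C,j-1,c,b).$$
The first $L(i,j-1)$ scans erase the outer words. They cross the middle word holding $c$, and so leave it intact. The next $L(i-1,j)$ scans erase the middle word. By (1), the number of scans is as claimed. Inductively, a scan erases at most $2^j$ switches, which gives the length bound. □

### 4.3 Realizing the Switches

**Theorem 2.** *Suppose that $1/\epsilon$ is not an integer and repeats are allowed. Under a fixed order, the maximum of $T$ over eager runs that extract at most $N$ pairs is $\Theta(\log^{k-1}N)$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $j\geq1$. Take disjoint sets $C_1,\dots,C_j$ of $k$ active items, with distinct $a_q,b_q\in C_q$. The working sentences form segments $1,\dots,j$, in that order. Segment $q$ is
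$$W(C_q,j,a_q,b_q),\quad\text{a link sentence (if }q<j),\quad W(C_q,j,b_q,a_q).$$
Each switch will be one sentence, and a segment has at most $V=2^{k+2j}$ switches. We say that the run *holds* $a\in C_q$ if it is at some level, $e(a)=1$, and the other items of $C_q$ are untrusted.

*Seeds.* Use $\theta_0$ seeds for each item of $C_1$, one more for $a_1$, and enough filler seeds to make $\ell_{\theta_0}$ sentences in all. Since $\ell_\theta-k\theta>(1/\epsilon-k)\theta$, this is possible with $\theta_0=O(jV)$. After round 1, the run holds $a_1$. We specify the working sentences in the order in which they will be extracted.

*Switches.* Suppose that $a\to b$ is to be erased at level $\theta$, with $e(b)=-D\le0$. Let $\tau\ge2$ be least such that
$$\ell_{\theta+\tau}-\ell_\theta\ge D+\tau+2 .$$
It exists because $k\ge2$. After its head, the sentence has $\ell_{\theta+\tau}-\ell_\theta$ entries: some fillers, then $D+\tau+1$ copies of $b$, then $a$. By minimality of $\tau$, there are at most $2k+2$ such fillers.

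If the run holds $a$, the whole sentence is extracted. The run is then at level $\theta+\tau$, with $e(b)=1$ and $e(a)=2-\tau\le0$, so it holds $b$. If it holds a third item of $C_q$, it skips the sentence. By Lemma 4, erasing the switches of segment $q$ takes $L(k-2,j)$ rounds, each of which ends holding $a_q$.

*Links.* Let $n$ be the total once the switches of segment $q$ are erased. Let $\theta'=O(n)$ be least with $\ell_{\theta'}\ge n+k\theta'+2$. After its head, the link has $\ell_{\theta'}-n$ entries: some fillers, $\theta'$ copies of each item of $C_{q+1}$, one more $a_{q+1}$, and finally $a_q$.

Until now, the items of later segments have had count zero, so those segments have been skipped. The link has been skipped too, because during segment $q$ it was reached holding $b_q$. In the next round it is reached holding $a_q$ and is extracted. The run then holds $a_{q+1}$ and begins segment $q+1$. Hence
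$$T\ge jL(k-2,j)=\Omega(j^{k-1}).$$

*Size.* Suppose that segment $q$ begins with total $n'$ and that its last switch leaves total $n$. Each item of $C_q$ then has count at most $\epsilon n+1$, so
$$n\le n'+(2k+2)V+k(\epsilon n+1).$$
Since $k\epsilon<1$, we get $n=O(n'+V)$. The link costs a further constant factor. Thus the corpus yields $2^{O(j)}$ pairs, and we may take $j=\Theta(\log N)$. □

Lemmas 2 and 4 also apply to *one-way jumping automata* [4], [5]. Such a machine is a partial deterministic automaton that sweeps its input repeatedly. It erases letters for which its current state has a transition, and skips the others. It accepts if it erases everything and ends in a final state. Its *sweep complexity* is the maximum number of sweeps over accepted inputs of length $n$.

**Corollary 1.** *For every $m\ge1$, some one-way jumping automaton with $m+2$ states has sweep complexity $\Theta(\log^mn)$.*

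*Proof.* Take a set $C$ of $m+2$ states, all final, with initial state $a$. The letters are the two-element subsets of $C$, and $\{c,c'\}$ leads from $c$ to $c'$. The sweeps of an accepting run form a layering, with erased positions as breakpoints and states as colors. Lemma 2 gives the upper bound.

For the lower bound, use $W(C,j,a,b)\,W(C,j,b,a)$ with $j=\Theta(\log n)$, writing each switch as an unordered pair. Pad it to length $n$ by prefixing a closed walk from $a$. Such walks exist in every length at least two, and the prefix is erased at the start of the first sweep. □

## 5 Lower Bounds without Repeats

Without repeats, a sentence that raises an untrusted item by one raises its trigger by one as well. Diluting the trigger afterwards pushes idle items further below the threshold, so deficits can compound. We control this in two ways. A set of *helpers* shares the role of trigger, and an item that is about to become idle is given *credit* in advance.

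### 5.1 Steps

A *step* is a nonempty sequence of lists of active items, of total length at most $k$, with no repeats inside a list. To realize it at level $\theta$, add fillers to the front of the first list until the total length is $\ell_{\theta+1}-\ell_\theta$. Then give every list a head. The resulting sentences have length at most $k+2$.

Suppose that the step is scanned from level $\theta$, and that each list ends in an item whose surplus is positive when that list is reached. Then the step is entirely extracted and the run arrives at level $\theta+1$. Each surplus changes by *the item's number of occurrences in the step, minus one*.

### 5.2 The Prices of Debt and Credit

Fix $h\ge3$ with $2h+2\le k$, and let $H=(g_1,\dots,g_h)$ be the helpers. Define
$$\rho_0=\frac1{k-h-2},\qquad\kappa_0=\frac1{h-1},$$
$$\mu_i=\frac{1+\rho_i}{1-\kappa_i\rho_i},\qquad\rho_{i+1}=\mu_i\rho_i,\qquad\kappa_{i+1}=\mu_i\kappa_i .$$
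Stop at the first index $d$ with $\kappa_d>1/2$. Then $d\geq1$, and for $i<d$ we have $\rho_i<\kappa_i\le1/2$ and $\mu_i\le2$.

**Lemma 5.** *We have*
$$(k-h-2)\Bigl(1-\frac{2+\ln\frac{h-1}2}{h-1}\Bigr)\le d\le k-h-4 .$$

*Proof.* Put $u_i=1/\rho_i$ and $r=\kappa_0/\rho_0>1$, so that $\kappa_i=r/u_i$. For $i<d$,
$$\delta_i=u_i-u_{i+1}=\frac{u_i+r}{u_i+1}\in(1,\,1+\kappa_i].$$
So $d$ is finite. Since $u_{d-1}\geq 2r$ and $\mu_{d-1}\le2$, we have $r\le u_d<2r$. Hence $d<u_0-1$, which is the upper bound.

The function $\phi(u)=u-r\ln u$ is increasing for $u\ge r$. Using $\ln(u_i/u_{i+1})\ge\delta_i/u_i$, we get
$$\phi(u_i)-\phi(u_{i+1})\le\delta_i(1-\kappa_i)\le1 .$$
Therefore $d\ge\phi(u_0)-\phi(2r)$, which is the lower bound. □

For $k\ge8$, choose $h$ to maximize $d$. Considering $h=\lceil\sqrt{k\ln k}\rceil$ for large $k$ shows that $d=k-O(\sqrt{k\log k})$. For $k=100$, the choice $h=17$ shows that $d\ge61$.

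### 5.3 Blocks

Let $C$ be a set of active items disjoint from $H$, and let $a\in C$. We use two kinds of *states on $C$*:

- In $\mathrm{open}(a,z)$, the helpers have surplus 1, $a$ has surplus $z$, and the rest of $C$ has surplus 0.
- In $\mathrm{closed}(a)$, $a$ has surplus 1, and the helpers and the rest of $C$ have surplus 0.

Items outside $C\cup H$ are unconstrained. We write $Z$ for $\mathrm{open}(a,0)$, which does not depend on $a$.

An *entry state* is $\mathrm{open}(a,-D)$, with *debt* $D\ge0$, or $\mathrm{closed}(a)$, with debt $D=0$. An *exit state* is $\mathrm{open}(b,Y)$, with *credit* $Y\ge0$, or $\mathrm{closed}(b)$, with credit $Y=0$.

**Lemma 6.** *Let $0\le i\le d$, $j\ge0$, $|C|=i+2$, and $L=L(i,j)$. Let $\sigma$ be an entry state with debt $D$, and $\sigma'$ an exit state with credit $Y$. Let $\tau$ be an integer, the duration, with*
$$\tau\ge\kappa_iD+\rho_iY+5^{i+j+1}.$$
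*For any levels $\theta_1,\dots,\theta_L$, there is a block of $L\tau$ realized steps on $C\cup H$ with the following property, once its heads are extracted. As long as scans $t=1,\dots,L$ begin in $\sigma$ at level $\theta_t$, they end in $\sigma'$ at level $\theta_t+\tau$. After $L$ such scans, the block is entirely extracted.*

*Proof.* We use induction on $i+j$. For $j=0$, the block is empty. Assume $j\geq1$.

*Case $i=0$.* Here $L=1$. Write $C=\{a,a'\}=\{b,b'\}$. The following steps all have length at most $k$.

1. *Opening.* From $\mathrm{closed}(a)$, the step with lists $(a',H,a),(H)$ leads to $\mathrm{open}(a,1)$. The step $(a',H)$ then leads to $Z$.
2. *Repaying.* From an open state, take the lists $(g_1),\dots,(g_h)$. Prefix $a$ to $z$ of them, where $2\le z\le h$, and prefix $a'$ to one. This raises $e(a)$ by $z-1$ and preserves the other surpluses on $C\cup H$. So $\lceil\kappa_0D\rceil$ steps lead from $\mathrm{open}(a,-D)$ to $Z$.
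3. *Waiting.* The step $(a,a',H)$ preserves $Z$.
4. *Prepaying.* From $\mathrm{open}(b,z)$ with $z\ge0$, take $(b,b',H)$ followed by up to $k-h-2$ lists $(b)$. Each list $(b)$ adds one to the credit. So $\lceil\rho_0Y\rceil$ steps lead from $Z$ to $\mathrm{open}(b,Y)$.
5. *Closing.* One prepaying step leads from $Z$ to $\mathrm{open}(b,1)$. The step $(b',b)$ then leads to $\mathrm{closed}(b)$.

Going from $\sigma$ to $Z$ and on to $\sigma'$ takes at most $\kappa_0D+\rho_0Y+4$ steps. Waiting at $Z$ brings the number to exactly $\tau$.

*Case $i\ge1$.* Let $a$ and $b$ be the items named in $\sigma$ and $\sigma'$. If $\sigma$ is open, put $p=a$. If it is closed, choose $p\in C\setminus\{a\}$. Then choose $q\in C\setminus\{p,b\}$. The block is
$$E_1\;F_1\;E_2\;F_2\;E_3 .$$
The $E$'s are blocks on $C$ with parameters $(i,j-1)$. The blocks $F_1$ and $F_2$ have parameters $(i-1,j)$, and are on $C\setminus\{p\}$ and $C\setminus\{q\}$ respectively. Their starting levels are determined by the $\theta_t$ and the durations below. Put $B=5^{i+j}$.

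*The first $L(i,j-1)$ scans.* Let $E_1,E_2,E_3$ perform the transitions
$$\sigma\to\mathrm{closed}(p)\to\mathrm{closed}(q)\to\sigma'.$$
Give $E_1$ and $E_2$ the durations $\lceil\kappa_iD\rceil+B$ and $B$. The remaining duration, for $E_3$, is at least $\rho_iY+B$. So all three exist by induction. While $F_1$ is scanned, the only trusted item of $C\cup H$ is $p$, which does not occur in it. Likewise, $q$ does not occur in $F_2$. Both are left intact.

*The last $L(i-1,j)$ scans.* The $E$'s are now exhausted. Write $\rho,\kappa,\mu$ for the parameters of index $i-1$, and set
$$\tau_2=\Bigl\lfloor\frac{\tau-B}{1+\rho}\Bigr\rfloor,\qquad\tau_1=\tau-\tau_2 .$$

Block $F_1$ has duration $\tau_1$. It begins in the restriction of $\sigma$ to $C\setminus\{p\}$, which has debt zero, and ends in $\mathrm{open}(q,\tau_2)$. Meanwhile $p$ is idle, and its surplus falls to $-D-\tau_1$.

Block $F_2$ has duration $\tau_2$. It begins in $\mathrm{open}(p,-D-\tau_1)$ and ends in the restriction of $\sigma'$ to $C\setminus\{q\}$. Meanwhile $q$ is idle, and its surplus falls from $\tau_2$ to 0. The final state on $C$ is therefore $\sigma'$.

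It remains to check that these durations suffice. By the choice of $\tau_2$,
$$\rho\tau_2+B\le\tau_1\le\rho\tau_2+B+\tfrac32 .\tag{2}$$
The left inequality is the requirement for $F_1$. Next, since $\mu\le2$,
$$(1-\kappa\rho)\tau_2\ge\frac{\tau-B}\mu-1\ge\kappa D+\rho Y+2B-1 .$$
Combining this with the right inequality of (2) and $\kappa\le1/2$ gives
$$\tau_2\ge\kappa(D+\tau_1)+\rho Y+\tfrac32B-\tfrac74\ge\kappa(D+\tau_1)+\rho Y+B .$$
This is the requirement for $F_2$. By (1), the block lasts $L$ scans and has $L\tau$ steps. □

### 5.4 Separating Eager from Lazy Update

**Theorem 3.** *Let $k\ge8$, and let $d=k-O(\sqrt{k\log k})$ be as in Section 5.2. For every $j\ge1$, there is an ordered corpus with no repeats, no ambiguous items, sentences of length at most $k+2$, and at most $3(k+1)^2\,10^{d+j}$ item occurrences, such that:*

1. *lazy update extracts all occurrences in two rounds;*
2. *eager update also extracts all occurrences, but takes $1+\binom{d+j-1}d$ rounds.*

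*In particular, for fixed $\epsilon$, eager update can need $\Omega(\log^dN)$ rounds.*

*Proof.* Take $|C|=d+2$ and put
$$L=L(d,j),\qquad\tau=5^{d+j+1},\qquad\theta_0=k(L\tau+1).$$
The corpus begins with the one-list step $(H)$, realized at level $\theta_0$. Next comes the block of Lemma 6, with $\sigma=\sigma'=Z$ and $\theta_t=\theta_0+1+(t-1)\tau$. These are $L\tau+1$ steps, so there are at most $\theta_0$ working sentences.

By Lemma 5, there are at most $k-2$ active items. Give each of them $\theta_0+1$ seeds. Since $\theta_0+(k-2)(\theta_0+1)\le k\theta_0$, we can add filler seeds to reach exactly $\ell_{\theta_0}$ sentences. After round 1, under either update, the run is at level $\theta_0$ and every active item has surplus 1.

Every working sentence ends in an active item, so lazy update extracts everything in round 2. Under eager update, the initial step $(H)$ leads to $Z$ at level $\theta_0+1$. Rounds $2,\dots,L+1$ are then the $L$ scans of Lemma 6.

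Finally, $N=\ell_{(k+1)(L\tau+1)}\le(k+1)^2(L\tau+1)$, and $L\tau\le\frac52\,10^{d+j}$. □

The constants in Theorem 3 are explicit, so $\epsilon$ may also shrink as the corpus grows.

**Corollary 2.** *There are arbitrarily large corpora without repeats, and thresholds $\epsilon=\Theta(1/\log N)$, for which lazy update takes two rounds and eager update takes at least $N^{0.3}$ rounds to return the same pairs.*

*Proof.* Take $j=d+1$ and let $k\to\infty$. Then $T\ge4^d/(2d+1)$ and $T\le N\le30(k+1)^2\,100^d$. The claim follows from $100^{0.3}<4$ and $d\sim k$. □

### 5.5 Changing the Order

Remark 2 of [1] points out that keeping the sentence order fixed is costly. Theorem 1 depends on it in an essential way.

**Theorem 4.** *Let $k\ge4$. For every $m\ge1$, there are a corpus without repeats and an order for each round such that eager update has $T=m+1$ and $N\le15(k+1)m$.*

*Proof.* Use three active items $a,b,c$. Starting from surpluses $(1,0,0)$, the step $(b,a),(c,b)$ leads to $(1,1,0)$, and the step $(c,b)$ then leads to $(0,1,0)$. Applying this move and its two cyclic shifts returns to $(1,0,0)$. Call these six steps, which have nine sentences, a *cycle*. Each sentence omits one of the three items.

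Take $m$ cycles, realized at consecutive levels from $\theta_0=9m$. Use $\theta_0$ seeds for each active item, one more for $a$, and filler seeds up to $\ell_{\theta_0}\ge36m+1$ sentences. Round 1 visits the seeds last.

Round $t+1$ executes cycle $t$. It visits each sentence of a later cycle before or between the moves, at a moment when the omitted item is the only trusted active item. Those sentences are left intact. Hence $T=m+1$ and $N=\ell_{15m}\le15(k+1)m$. □

## 6 Discussion and Critiques

First, our lower bounds are adversarial. They keep many items balanced at the threshold, and for small $\epsilon$ the exponent appears only on enormous corpora. We have run no experiments and make no claim about typical Web text. The results show that a guarantee for lazy update does not transfer to eager update. They do not contradict the estimate in [1], which concerns lazy update.

Second, the slowdown has a simple remedy, although it may change the output. Suppose that an item stays trusted once it has reached the threshold. All its occurrences are then extracted by the end of the next round. Lemma 1 gives $T=O(\log N)$, even under changing orders.

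Third, some cases remain open. Without repeats, or when $1/\epsilon$ is an integer, Theorems 1 and 3 locate the exponent between $d$ and $k-1$ but do not determine it. The upper bound also does not cover sentences with several candidate super-concepts. The lower bounds apply to the full algorithm, since such sentences need not occur.

## 7 Related Work

The extraction rule comes from Probase [2]. The distinction between the two updates, and the earlier convergence analysis, are due to Wu et al. [1]. Their Lemma 1, which says that a new boundary item must just have gained in frequency, is the source of our Property 3. Our Lemma 1 is a form of the familiar pigeonhole bound on frequent items [6].

For monotone fixed-point computations, using the latest values cannot delay convergence. Frisk et al. [7] use this observation in their study of Datalog over semirings. Extraction here is irreversible, but trust is not monotone, which is why that comparison fails. Synchronous updates are known to help in other non-monotone processes, such as the randomized minority dynamics of Becchetti et al. [8].

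The closest combinatorial work concerns one-way jumping automata, introduced by Chigahara, Fazekas, and Yamamura [5]. Fazekas and Mercaş [4] obtained sweep complexity $\Theta(\log n)$ by showing that each sweep removes a constant fraction of the blocks of letters. They asked whether machines, and languages, of complexity $\Theta(\log^m n)$ exist for $m>1$. Lemma 2 can be seen as a recursive extension of their argument, and Corollary 1 answers their question for machines and integer $m$. The recurrence (1), which trades one resource against another, is familiar from binomial checkpointing [9].

## 8 Conclusion

We analyzed eager semantic bootstrapping with one candidate super-concept per sentence. Under a fixed sentence order and a fixed threshold, its worst-case number of rounds is polylogarithmic, with an exponent asymptotic to $1/\epsilon$ as $\epsilon\to0$. Under changing orders, it can be linear for every $\epsilon\le1/4$. Lazy update was introduced to remove the dependence on order, and it turns out to be the faster method in the worst case as well.
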